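# Error Bounds, Nondegenerate Solutions and Prime Powers in Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a monotone affine variational inequality on a polyhedron, a linear error bound in terms of the gap function implies the existence of a nondegenerate solution. We determine what such bounds imply on cones of positive semidefinite matrices, for a mapping $F$ that is locally Lipschitz and coercive but need not be monotone or affine. A bound of order greater than $1/2$ forces a strictly complementary solution. For order greater than $2/3$, the ranges of these solutions are dense in certain Grassmannians, whose Euler characteristics have greatest common divisor one. Neither threshold can be lowered, and the divisibility condition is the only restriction on the ranks that occur. Consequently, for Hermitian matrices of order $n\ge2$, a linear bound always forces a solution with $X$ or $F(X)$ positive definite if and only if $n$ is a prime power. For real symmetric matrices, $n$ must be 2 or twice a prime power. The counterexamples in the other orders are smooth and nonlinear.

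**Key Words.** Semidefinite complementarity problems, nondegenerate solutions, gap function, error bounds, weak sharp minima, topological degree.

## 1 Introduction

Strict complementarity and error bounds are closely linked in the polyhedral theory. The bound of Mangasarian and Shiau [13] for a monotone linear complementarity problem contains the square root of the gap. Mangasarian [12] removed the square root when a strictly complementary solution exists. Building on [7], Ferris and Pang [8, Theorem 1] proved that a solvable monotone affine variational inequality on a polyhedron has a nondegenerate solution exactly when its gap function has weak sharp minima. Later characterizations of weak sharpness through gap functions [14, 9] use generalized monotonicity or related conditions on the solution set.

Nondegeneracy itself can be defined in several ways. Proposition 1 of [8] gives four definitions that agree on polyhedra. One is the relative interior condition of Dunn [6] and Burke and Moré [3]. Another requires
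$$x+F(x)\in\operatorname{int}(\mathcal F-\mathcal N_{\mathcal F}),\tag{1}$$
where $\mathcal F$ is the smallest face containing the solution $x$ and $\mathcal N_{\mathcal F}$ is its normal cone. On the semidefinite cone the two differ. The first is ordinary strict complementarity, whereas (1) says that one of the two complementary matrices is positive definite.

In semidefinite programming, the known results mainly lead from strict complementarity to an error bound. The resulting bounds have order $1/2$ in general [18, 5], although the central path approaches the solution set at a linear rate [11]. Lu and Monteiro [10] analyzed the weighted paths $X^{1/2}YX^{1/2}=\mu Q$, along which terms of order $\sqrt\mu$ reappear.

We ask the reverse question, with monotonicity removed: *if the gap function of a semidefinite complementarity problem gives a good error bound, which kinds of nondegenerate solution must exist?* We answer it for coercive, locally Lipschitz mappings on products of real and complex semidefinite cones. Under a linear bound, strictly complementary solutions always exist, and their ranges fill whole Grassmannians. Whether a solution satisfying (1) must exist depends on the prime factorization of the matrix orders.

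The proof applies degree theory to the weighted equation of [10], with a weight that depends on $X$. The threshold $1/2$ comes from the familiar $\sqrt\mu$ behavior of degenerate variables [16] and is the easy part. The main contributions are the degree formula that holds beyond order $2/3$, the sharpness of that order, and the converse construction. Binomial coefficients similarly single out prime powers in equipartition problems [2]. The device of changing a degree by inserting signed orbits appears, for the symmetric group, in [1].

## 2 Definitions and Background

Let $\mathcal S$ be the real vector space of block diagonal Hermitian matrices with blocks of orders $n_1,\dots,n_m$, where $n=\sum n_i\ge2$. Each block is designated as real or complex. We write $\langle X,Y\rangle=\operatorname{tr}XY$, and we use $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Frobenius norm. Let $K$ be the cone of positive semidefinite matrices in $\mathcal S$. When every $n_i=1$, this is the nonnegative orthant.

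Given $F:K\to\mathcal S$, the complementarity problem is to find $X$ with
$$X\in K,\qquad F(X)\in K,\qquad\langle X,F(X)\rangle=0.$$
Its solution set is denoted SOL, and the first two conditions define the feasible set FEA. Every solution satisfies $XF(X)=0$. The gap function of [8] is $g(X)=\langle X,F(X)\rangle$ on FEA and is $+\infty$ elsewhere on $K$.

**Definition 1** *The mapping $F$ is* coercive *if there is $R>0$ such that $\langle X,F(X)\rangle>0$ for all $X\in K$ with $\|X\|=R$. An* error bound of order $\theta\in(0,1]$ *holds if on each bounded subset of* FEA *there is a constant $\gamma$ with*
$$\operatorname{dist}(X\mid\mathrm{SOL})\le\gamma\,g(X)^\theta.\tag{2}$$
*The gap function is* weakly sharp *if (2) holds on all of* FEA *with $\theta=1$ and a single $\gamma$.*

The *type* of a matrix in $\mathcal S$ is the vector $k=(k_1,\dots,k_m)$ of the ranks of its blocks. Let $\mathrm{Gr}(k)$ be the set of orthogonal projectors in $\mathcal S$ of type $k$. This is a product of Grassmannians. Its Euler characteristic is $\chi(k)=\prod_i\chi_i(k_i)$, with the classical values
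$$\chi_i(j)=\begin{cases}\binom{n_i}{j}&\text{for a complex block},\\[2pt]0&\text{for a real block with $n_i$ even and $j$ odd},\\[2pt]\binom{\lfloor n_i/2\rfloor}{\lfloor j/2\rfloor}&\text{for a real block otherwise.}\end{cases}\tag{3}$$
A type is *pure* if each $k_i$ is $0$ or $n_i$, that is, if $\mathrm{Gr}(k)$ is a single point.

A solution is *nondegenerate* if $X+F(X)\succ0$. This is equivalent to $-F(X)\in\operatorname{ri}N_K(X)$. We call a solution *strongly nondegenerate* if it satisfies (1).

**Proposition 1** *A solution is strongly nondegenerate if and only if it is nondegenerate and of pure type.*

**Proof** Let $P$ project onto the range of the solution. Then
$$\mathcal F-\mathcal N_{\mathcal F}=PKP+(I-P)K(I-P),$$
which is the set of matrices in $K$ that commute with $P$. If the type is pure, this set is $K$. Otherwise it lies in a proper subspace. □

The next example shows that large solution sets are compatible with weak sharpness, even for affine mappings.

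**Example 1** Let $F(X)=(2\operatorname{tr}X-1)I-X$. If $X$ has eigenvalues $x_i$, then $F(X)$ has eigenvalues $y_i=2\sum_jx_j-1-x_i$ in the same basis. The solutions are the matrices $P/(2\operatorname{tr}P-1)$, where $P$ is any nonzero projector in $\mathcal S$. Near the eigenvalue vector of a solution with support $J$, the functions $y_i$ $(i\in J)$ and $x_i$ $(i\notin J)$ are affine coordinates that vanish at that vector. At nearby feasible points, $g$ is at least a constant times their sum. Since also $\langle X,F(X)\rangle\ge(\operatorname{tr}X)^2-\operatorname{tr}X$ on $K$, the mapping is coercive and $g$ is weakly sharp.

We use three standard facts from topology [4, 15].

* **Degree.** A continuous map $f$ from an open set $U\subseteq\mathcal S$ into $\mathcal S$, with compact zero set, has an integer degree $\deg(f,U)$. The degree vanishes if there are no zeros. It is additive over disjoint open sets that cover the zeros, and a regular zero contributes the sign of its Jacobian determinant. It is constant along any homotopy that is defined on a relatively open subset of $[0,1]\times\mathcal S$ and has compact zero set.
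* **The Poincaré–Hopf theorem.** A closed manifold carries a smooth tangent vector field with only regular zeros, and their signs add up to the Euler characteristic.
* **Hopf's theorem.** Let $f$ be smooth on a convex body $B\subset\mathcal S$, with no zero on the boundary. Take any finite, possibly empty, list of signs with sum $\deg(f,\operatorname{int}B)$. Then $f$ can be changed on a compact subset of $\operatorname{int}B$ into a smooth map whose zeros in $B$ are regular and have exactly these signs.

## 3 Preliminary Results

In this section $F$ is locally Lipschitz and coercive, with $R$ as in Definition 1. Put
$$U=\{X\in\mathcal S: X\succ0,\ \|X\|<R\},\qquad\mathcal Q=\{Q\in\mathcal S:\tfrac12I\preceq Q\preceq2I\}.$$
Let $M\ge R$ bound $\|F\|$ on the closure of $U$. We call $X\in U$ a *$\mu$-central point with weight* $Q\in\mathcal Q$ if
$$F(X)=\mu X^{-1/2}QX^{-1/2}.\tag{4}$$
Such a point is feasible, and $g(X)=\mu\operatorname{tr}Q\le2n\mu$. Our first result allows the weight to depend on the point.

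**Proposition 2** *For all sufficiently small $\mu>0$ and every continuous $Q:U\to\mathcal Q$, the map $X\mapsto F(X)-\mu X^{-1/2}Q(X)X^{-1/2}$ has compact zero set and degree one on $U$.*

**Proof** For $s\in[0,1]$, replace $F$ by $F_s(X)=(1-s)F(X)+sX$ and $Q$ by $(1-s)Q+sI$. There is $c>0$ with $\langle X,F_s(X)\rangle\ge c$ for all $s$ and all $X\in K$ of norm $R$. Take $\mu<\min(c/2n,R^2)$.

A zero of this homotopy satisfies $\langle X,F_s(X)\rangle\le2n\mu<c$ and $\frac\mu2X^{-1}\preceq MI$. Hence the zeros stay in a compact subset of $U$. At $s=1$ the map is $X-\mu X^{-1}$. Its only zero is $\sqrt\mu I$, where its derivative is twice the identity. □

The next result contains all the estimates that we need. Its last part is the source of the exponent $2/3$.

**Proposition 3** *Suppose an error bound of order $\theta>1/2$ holds. There is a constant $c$ such that the following is true for all sufficiently small $\mu$. Let $X$ be $\mu$-central with any weight $Q\in\mathcal Q$, and let $P$ be its spectral projector for the eigenvalues greater than $\sqrt\mu$. Let $\hat X$ be a solution nearest to $X$, with range projector $\hat P$. Then*

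*(a) every eigenvalue of $X$ is less than $\sqrt\mu$ or greater than $2\sqrt\mu$;*

*(b) $\|\hat X\|\le R+1$ and $\hat X+F(\hat X)\succeq c^{-1}\mu^{1-\theta}I$;*

*(c) $\|P-\hat P\|\le c\mu^{2\theta-1}$;*

*(d) $\|(I-P)QP\|\le c\mu^{3\theta/2-1}$.*

**Proof** Write $Y=F(X)$ and $\hat Y=F(\hat X)$. By (2) and the Lipschitz property,
$$\|X-\hat X\|\le\eta,\qquad\|Y-\hat Y\|\le\eta,\qquad\eta=c_0\mu^\theta,$$
where $c_0$ is independent of $X$, $Q$ and small $\mu$. Since $\theta>1/2$, we may assume $\eta<\min(1,\sqrt\mu/4)$.

Let $x_1\ge\dots\ge x_n$ be the eigenvalues of $X$, with orthonormal eigenvectors $e_i$. Let $y_1\le\dots\le y_n$ be the eigenvalues of $Y$. By (4), $\frac\mu2X^{-1}\preceq Y\preceq2\mu X^{-1}$, so $x_iy_i\ge\mu/2$ for each $i$.

Let $r=\operatorname{rank}\hat X$. Since $\hat X\hat Y=0$, the matrix $\hat Y$ has at least $r$ zero eigenvalues. Weyl's inequality gives $y_i\le\eta$ for $i\le r$ and $x_j\le\eta$ for $j>r$. Therefore
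$$x_i\ge\frac{\mu}{2\eta}\quad(i\le r),\qquad\quad x_j\le\eta,\quad y_j\ge\frac{\mu}{2\eta}\quad(j>r).\tag{5}$$
This proves (a) and shows that $P$ projects onto the span of $e_1,\dots,e_r$.

By Weyl's inequality again, the $r$ largest eigenvalues of $\hat X$ and the $n-r$ largest eigenvalues of $\hat Y$ are at least $\mu/4\eta$. These two matrices have orthogonal ranges, so (b) follows.

For $i\le r$ we have $x_i(I-\hat P)e_i=(I-\hat P)(X-\hat X)e_i$, and hence $\|(I-\hat P)e_i\|\le2\eta^2/\mu$. Projectors of equal rank satisfy $|P-\hat P|^2=2|(I-\hat P)P|^2$. This gives (c).

For (d), let $i\le r<j$ and $Q_{ij}=e_i^*Qe_j$. We compare the $(i,j)$ entries in the identity
$$XY=(X-\hat X)Y+\hat X(Y-\hat Y).$$
The entry on the left is $\mu\sqrt{x_i/x_j}\,Q_{ij}$. On the right we use
$$\|Ye_j\|^2\le\|Y\|\,e_j^*Ye_j\le2M\mu/x_j,\qquad\|\hat Xe_i\|\le x_i+\eta\le2x_i.$$
Together with (5) and $x_i\le R$, these yield
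$$|Q_{ij}|\le\eta\sqrt{\frac{2M}{\mu x_i}}+\frac{2\eta\sqrt{x_ix_j}}{\mu}\le2(\sqrt M+\sqrt R)\,\frac{\eta^{3/2}}{\mu}.\qquad\square$$

Thus, when $\theta>2/3$, the dominant eigenspace of a central point is almost invariant under its weight. We shall build weights from matrices that have few invariant subspaces.

Let $A$ be a block diagonal matrix, not necessarily Hermitian, whose real blocks have real entries. Call $A$ *admissible* if it is normal, $\|A\|<1/4$, each block has distinct eigenvalues, and each real block has at most one real eigenvalue. Let $\mathrm{Inv}(A)$ be the set of projectors $E\in\mathcal S$ with $(I-E)AE=0$.

A complex block of an admissible matrix splits into orthogonal eigenlines. A real block splits into orthogonal invariant planes, together with one line when its order is odd. The invariant subspaces of a block are the sums of these pieces. Comparison with (3) gives
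$$\#\big(\mathrm{Inv}(A)\cap\mathrm{Gr}(k)\big)=\chi(k),\qquad\|E-E'\|=1\ \text{ for distinct }E,E'\in\mathrm{Inv}(A).\tag{6}$$

**Proposition 4** *Fix an admissible $A_0$ and a type $k$ with $\chi(k)\ne0$. There is a compact, path connected set $\Gamma_k$ of pairs $(A,E)$, with $A$ admissible and $E\in\mathrm{Inv}(A)\cap\mathrm{Gr}(k)$, such that*

*(a) $\Gamma_k$ contains $(A_0,E)$ for every $E\in\mathrm{Inv}(A_0)\cap\mathrm{Gr}(k)$;*

*(b) every $E\in\mathrm{Gr}(k)$ occurs in some pair of $\Gamma_k$.*

**Proof** Let $G$ be the product of the groups $U(n_i)$ for the complex blocks and $SO(n_i)$ for the real blocks. It is compact and path connected, and it acts transitively on $\mathrm{Gr}(k)$ by conjugation.

Choose an orthonormal basis adapted to $A_0$, in which each invariant plane carries a matrix $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$ with $b>0$. Let $E,E'\in\mathrm{Inv}(A_0)$ have type $k$. Some permutation $T$ of the lines and planes satisfies $TET^*=E'$. A permutation of coordinate pairs is even, so $T\in G$. A path in $G$ therefore joins $(A_0,E)$ to $(TA_0T^*,E')$.

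The matrix $TA_0T^*$ has the same lines and planes as $A_0$, with the eigenvalues permuted. Keep these subspaces fixed and move the eigenvalues back without collisions. They move in the open disc of radius $1/4$ for a complex block, and the numbers $a+ib$ move in its upper half for a real block. This is possible because the space of ordered tuples of distinct points in a planar domain is path connected. The path ends at $(A_0,E')$.

Choose one such path for each pair $E,E'$, and let $\Gamma_k$ be the union of all their conjugates under $G$. □

## 4 The Main Results

The first theorem describes what an error bound forces. The second shows that its restriction on types is complete.

**Theorem 1** *Let $F:K\to\mathcal S$ be locally Lipschitz and coercive, and suppose that an error bound of order $\theta$ holds.*

*(a) If $\theta>1/2$, there is a nondegenerate solution.*

*(b) If $\theta>2/3$, there are integers $d_k$, indexed by the types, with*
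$$\sum_kd_k\,\chi(k)=1,\tag{7}$$
*such that, whenever $d_k\ne0$, the range projectors of the nondegenerate solutions of type $k$ are dense in $\mathrm{Gr}(k)$.*

*(c) If $\theta=1$, the integers in (b) can be chosen so that, whenever $d_k\ne0$, every element of $\mathrm{Gr}(k)$ is the range projector of a nondegenerate solution.*

**Theorem 2** *For a set $\mathcal T$ of types, the following statements are equivalent.*

*(a) $\gcd\{\chi(k):k\in\mathcal T\}=1$.*

*(b) There is a smooth coercive mapping with a weakly sharp gap function whose solutions are all nondegenerate and have exactly the types in $\mathcal T$.*

*(c) There is a locally Lipschitz coercive mapping with an error bound of some order $\theta>2/3$ whose nondegenerate solutions all have types in $\mathcal T$.*

We take the greatest common divisor of an empty set, or of a set of zeros, to be $0$.

The proof of Theorem 1 divides the degree in Proposition 2 among the invariant projectors of an admissible matrix. Fix a continuous $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $P_\mu(X)=\psi(X/\sqrt\mu)$, and for admissible $A$ define
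$$Q_{A,\mu}(X)=I+(I-P_\mu(X))AP_\mu(X)+P_\mu(X)A^*(I-P_\mu(X)),$$
$$f_{A,\mu}(X)=F(X)-\mu X^{-1/2}Q_{A,\mu}(X)X^{-1/2}.$$
Since $\|A\|<1/4$, the weight belongs to $\mathcal Q$. Fix an admissible $A_0$, and let $\Gamma$ be the union of the sets $\Gamma_k$ of Proposition 4.

**Lemma 1** *Under the assumptions of Theorem 1(b), let $0<\varepsilon\le1/4$. For all sufficiently small $\mu$, every $(A,E)\in\Gamma$ and every zero $X\in U$ of $f_{A,\mu}$,*
$$\|P_\mu(X)-E\|<\varepsilon\quad\text{or}\quad\|P_\mu(X)-E\|>1-\varepsilon.$$
*Moreover, if $A=A_0$, then $P_\mu(X)$ is within $\varepsilon$ of a member of $\mathrm{Inv}(A_0)$.*

**Proof** By Proposition 3(a), at a zero $X$ the matrix $P_\mu(X)$ is the projector $P$ of that proposition. Hence $(I-P)Q_{A,\mu}(X)P=(I-P)AP$. By part (d), this matrix tends to zero uniformly as $\mu\to0$.

If the first assertion failed along a sequence $\mu\to0$, compactness would give a pair $(A,E)\in\Gamma$ and a projector $P\in\mathrm{Inv}(A)$ with $\varepsilon\le\|P-E\|\le1-\varepsilon$. This contradicts (6). The second assertion follows from the same limiting argument. □

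**Proof of Theorem 1** Part (a) follows from Proposition 2 with $Q=I$ and Proposition 3(b).

For (b), take $\mu$ so small that Propositions 2 and 3 apply and Lemma 1 holds with $\varepsilon=1/4$. For $(A,E)\in\Gamma$, define
$$U_E=\{X\in U:\|P_\mu(X)-E\|<\tfrac12\},\qquad d_\mu(A,E)=\deg(f_{A,\mu},U_E).$$
As in Proposition 2, the zeros of all the maps $f_{A,\mu}$ lie in a common compact subset of $U$. By Lemma 1, those in $U_E$ satisfy the closed condition $\|P_\mu(X)-E\|\le1/4$. Thus the degree is defined, and it is constant along paths in $\Gamma$.

Let $d_k(\mu)$ be its value on $\Gamma_k$, and put $d_k(\mu)=0$ when $\chi(k)=0$. The sets $U_E$ with $E\in\mathrm{Inv}(A_0)$ are disjoint by (6), and they contain all zeros of $f_{A_0,\mu}$. Proposition 2 and (6) give
$$1=\sum_{E\in\mathrm{Inv}(A_0)}d_\mu(A_0,E)=\sum_kd_k(\mu)\chi(k).$$
Choose a sequence $\mu\to0$ along which the set $\{k:d_k(\mu)\ne0\}$ is constant. Let the integers $d_k$ be the values at one term of this sequence. Then (7) holds.

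Suppose $d_k\ne0$ and $E\in\mathrm{Gr}(k)$. Choose $A$ with $(A,E)\in\Gamma_k$. Along the sequence, $f_{A,\mu}$ has a zero $X_\mu\in U_E$, and $P_\mu(X_\mu)\to E$ by Lemma 1. Proposition 3 supplies nondegenerate solutions $\hat X_\mu$ whose range projectors tend to $E$, and so eventually have type $k$. This proves (b).

If $\theta=1$, these solutions are bounded and satisfy $\hat X_\mu+F(\hat X_\mu)\succeq c^{-1}I$. Any limit point is therefore a nondegenerate solution. The range projector of a nondegenerate solution $X$ equals $X(X+F(X))^{-1}$, which depends continuously on $X$. Hence the limit has range projector $E$, proving (c). □

We turn to the implication (a) ⇒ (b) of Theorem 2. We start from the mapping $X-I$ and insert Grassmannians of singular solutions. Each insertion also creates positive definite solutions. Condition (a) lets us make their total degree zero, so that Hopf's theorem removes them. Write $\mathbf n=(n_1,\dots,n_m)$ for the full type.

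**Lemma 2** *Let $(k^j,\epsilon_j)$ be a finite list of types $k^j\ne\mathbf n$ and signs $\epsilon_j=\pm1$. Suppose that the zero type occurs at most once, and then with sign $+1$. There is a smooth $F:\mathcal S\to\mathcal S$, equal to $X-I$ outside a bounded set, with the following properties.*

*(a) The singular solutions form the sets $O_j=\{t_jP:P\in\mathrm{Gr}(k^j)\}$ for some $t_j>0$. They are nondegenerate, and (2) holds near them with $\theta=1$.*

*(b) The positive definite solutions form a compact set, and*
$$\deg(F,\operatorname{int}K)=1-\sum_j\epsilon_j\chi(k^j).$$

**Proof** Choose distinct $t_j\in(0,1/2)$. For small $\rho<\min_jt_j/10$, the sets
$$N_j=\{t_jP+Z:\ P\in\mathrm{Gr}(k^j),\ Z\in\mathcal S,\ ZP=PZ,\ |Z|<3\rho\}$$
are disjoint open neighborhoods of the sets $O_j$. For $X\in N_j$, the matrix $P$ is the spectral projector of $X$ for the eigenvalues greater than $t_j/2$. Hence $P$ and $Z$ are smooth functions of $X$.

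Put $Z_1=ZP$ and $Z_2=Z(I-P)$. Define a linear isometry $\sigma$ of $P\mathcal SP$, of determinant $\epsilon_j$, by
$$\sigma Z_1=Z_1\quad(\epsilon_j=1),\qquad\sigma Z_1=Z_1-2\frac{\operatorname{tr}Z_1}{\operatorname{tr}P}P\quad(\epsilon_j=-1).$$
Fix smooth functions $\alpha,\beta:[0,\infty)\to[0,1]$ as follows. The function $\alpha$ equals $1$ on $[0,2]$ and $0$ on $[5/2,\infty)$. The function $\beta$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and $\beta'<0$ on $(1,2)$. Evaluating both at $|Z|/\rho$, set
$$F(X)=\big[\alpha\,\sigma Z_1+(1-\alpha)(X-I)P\big]+\big[Z_2+(2\beta-1)(I-P)\big]\tag{8}$$
on $N_j$, and set $F(X)=X-I$ elsewhere. This mapping is smooth. The two brackets in (8) act on the ranges of $P$ and $I-P$, respectively.

*The solutions.* Outside the sets $N_j$ the only solution is $I$, a zero of degree one. Let $X\in N_j$ be a solution. If $|Z|\ge2\rho$, the second bracket is negative definite on the nonzero range of $I-P$, which is impossible. So $|Z|<2\rho$ and $\alpha=1$.

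Since $X$ is positive definite on the range of $P$, complementarity gives $Z_1=0$. Complementarity in the second bracket gives $Z_2=\max(0,1-2\beta)(I-P)$. Thus either $X\in O_j$, or $X=t_jP+s(I-P)$ with $0<s<2\rho/\sqrt l$ and
$$h(s):=s-1+2\beta(s\sqrt l/\rho)=0,\qquad l=\operatorname{tr}(I-P).$$
We have $h(0)>0>h(2\rho/\sqrt l)$. At any root, $\beta\in[1/4,1/2]$, and there $\beta'$ is bounded above by a negative constant. For small $\rho$ it follows that $h'<0$ at every root. Hence there is exactly one root $s_j$, and $s_j<t_j$. The positive definite solutions in $N_j$ form the manifold
$$O_j'=\{t_jP+s_j(I-P):P\in\mathrm{Gr}(k^j)\}.$$

*Proof of (a).* At a point of $O_j$ we have $F=I-P$, so the solution is nondegenerate. If $X\in N_j$ is feasible and $|Z|<\rho$, then $\sigma Z_1$ and $Z_2$ are positive semidefinite, and
$$g(X)\ge\tfrac12t_j\operatorname{tr}(\sigma Z_1)+\operatorname{tr}Z_2\ge\tfrac12t_j|Z_1|+|Z_2|.$$
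This is the required bound.

*Proof of (b).* Let $T_P$ be the tangent space to $\mathrm{Gr}(k^j)$ at $P$. Its orthogonal complement $V_P$ consists of the matrices in $\mathcal S$ that commute with $P$, and $F(X)\in V_P$ on $N_j$. Let $\xi$ be a smooth tangent vector field on $\mathrm{Gr}(k^j)$ with regular zeros.

On $N_j\cap\operatorname{int}K$, all zeros of the homotopy $F(X)+\tau\xi(P)$, $0\le\tau\le1$, lie in $O_j'$. For $\tau=1$ they correspond to the zeros of $\xi$. At such a point the derivative preserves the splitting $T_P\oplus V_P$. On $T_P$ it equals $D\xi/(t_j-s_j)$. On $V_P$ it is
$$(H_1,H_2)\mapsto\Big(\sigma H_1,\ H_2+\frac{2\beta'}{\rho\sqrt l}(\operatorname{tr}H_2)(I-P)\Big),$$
whose determinant is $\epsilon_jh'(s_j)$. By the Poincaré–Hopf theorem, $O_j'$ contributes $-\epsilon_j\chi(k^j)$ to the degree. Adding the contribution of $I$ proves (b). □

**Proof of Theorem 2** It is immediate that (b) implies (c), and (c) implies (a) by Theorem 1(b).

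Assume (a). Choose a list as in Lemma 2 whose types are exactly those of $\mathcal T\setminus\{\mathbf n\}$. If $\mathbf n\notin\mathcal T$, we also arrange that $\sum\epsilon_j\chi(k^j)=1$, as follows.

* If $0\in\mathcal T$, list the zero type once and every other type twice with opposite signs.
* If $0\notin\mathcal T$, write $1=\sum_{k\in\mathcal T}d_k\chi(k)$. List each $k$ a total of $|d_k|$ times with the sign of $d_k$, and twice more with opposite signs.

Let $F$ be given by Lemma 2. For small $\delta>0$, its positive definite zeros lie in the interior of the convex body $B=\{X:\delta I\preceq X\preceq2I\}$. Apply Hopf's theorem in $B$. If $\mathbf n\notin\mathcal T$, the degree is zero and we remove all these zeros. If $\mathbf n\in\mathcal T$, we replace them by a nonempty finite set of regular zeros.

The new mapping is smooth and coercive. Its solutions are nondegenerate and have exactly the types in $\mathcal T$. It remains to verify weak sharpness. Near the singular solutions the bound is Lemma 2(a). For feasible $X\in B$ we have $g(X)\ge\delta|F(X)|$, which gives the bound near a regular zero. For large feasible $X$ we have $g(X)=|X|^2-\operatorname{tr}X$. On the remaining compact part of FEA, $g$ has a positive lower bound. □

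We can now say when condition (1) is forced. Let
$$\nu=\gcd\{\chi_i(j):1\le i\le m,\ 0<j<n_i\}.$$

**Corollary 1** *The following statements are equivalent.*

*(a) Every locally Lipschitz coercive problem on $K$ with a weakly sharp gap function has a strongly nondegenerate solution.*

*(b) Every locally Lipschitz coercive problem on $K$ with an error bound of order greater than $2/3$ has a strongly nondegenerate solution.*

*(c) $\nu\ne1$.*

*For a single complex block, these statements hold exactly when $n$ is a prime power. For a single real block, they hold exactly when $n=2$ or $n$ is twice a prime power.*

**Proof** The number $\nu$ is the greatest common divisor of the numbers $\chi(k)$ over the types that are not pure. Apply Theorem 2 to this set of types, and use Proposition 1.

For the last assertions, recall that for $r\ge2$ the greatest common divisor of $\binom r1,\dots,\binom r{r-1}$ is $p$ if $r$ is a power of a prime $p$, and is $1$ otherwise [17]. This applies with $r=n$ to a complex block, and with $r=n/2$ to a real block of even order $n\ge4$. A real block has $\nu=0$ if $n=2$, and $\nu=1$ if $n\ge3$ is odd. □

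For the orthant, $\nu=0$, so the implication from weak sharpness to (1) in [8] holds there for all locally Lipschitz coercive mappings. It also holds for real symmetric matrices of orders $2,4,6,8,10$, but fails for orders $3$ and $12$. For Hermitian matrices it first fails at order $6$.

The results carry over to variational inequalities on $D=\{Z\in K:\operatorname{tr}Z=1\}$, where no coercivity assumption is needed. For a Lipschitz map $\Phi:D\to\mathcal S$, the gap function is
$$g_D(Z)=\langle\Phi(Z),Z\rangle-\lambda_{\min}(\Phi(Z)).$$
Define
$$F(tZ)=(t-1)I+t\big(\Phi(Z)-\langle\Phi(Z),Z\rangle I\big),\qquad t\ge0,\ Z\in D.\tag{9}$$
This mapping is Lipschitz. It is coercive because $\langle tZ,F(tZ)\rangle=t(t-1)$. The matrix $tZ$ is feasible exactly when $t-1\ge t\,g_D(Z)$. Hence the two problems have the same solutions, and a bound $\operatorname{dist}(Z\mid\mathrm{SOL})\le\gamma g_D(Z)^\theta$ on $D$ gives an error bound of order $\theta$ for $F$.

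We use this construction to show that the thresholds are exact.

**Proposition 5** *For a single real or complex block of any order $n\ge2$, Theorem 1(a) is false for $\theta=1/2$, and Theorem 1(b) is false for $\theta=2/3$.*

**Proof** For $F(X)=X$, the only solution is $0$. It is degenerate, and $g(X)=|X|^2$. This proves the first claim.

For the second, fix a unit vector $e$ and put $E=ee^*$. For $Z\in D$, let
$$a=\langle E,Z\rangle,\qquad y=2a-1,\qquad x=1-\operatorname{tr}Z^2,\qquad T=yZ+xE.$$
Take $\Phi(Z)=-T$, so that $g_D(Z)=\lambda_{\max}(T)-\langle T,Z\rangle$.

*The solutions.* A matrix $Z$ is a solution exactly when its range lies in the top eigenspace of $T$. If $x=0$, then $Z$ is a projector of rank one, and it is a solution exactly when $y\ge0$.

Suppose that $Z$ is a solution with $x>0$. Then $Z$ commutes with $T$, hence with $E$, so $Ze=ae$. Also $Z$ has an eigenvector orthogonal to $e$ with eigenvalue $z\in(0,1-a]$. Comparing the corresponding eigenvalues of $T$ gives $y(z-a)\ge x$. If $y\ge0$, this is impossible because $z\le a$. If $y<0$, it is impossible because
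$$y(z-a)<a(1-2a)\le2a(1-a)\le x.$$
Thus SOL consists of the projectors of rank one with $y\ge0$. These are not dense in their Grassmannian, and no other rank occurs.

*The error bound.* By compactness, it suffices to consider small $x$. The largest eigenvalue $z_1$ of $Z$ satisfies $x/2\le1-z_1\le x$. Replace $Z$ by its top eigenprojector, and then rotate the eigenvector toward $e$ until $y\ge0$. This shows that
$$\operatorname{dist}(Z\mid\mathrm{SOL})=O\big(x+\max(0,-y)\big).\tag{10}$$

Consider the variance $v=\langle T^2,Z\rangle-\langle T,Z\rangle^2$. On the one hand,
$$v\le\langle(\lambda_{\max}(T)I-T)^2,Z\rangle\le2(|y|+x)\,g_D(Z).$$
On the other hand,
$$v=y^2\big(\operatorname{tr}Z^3-(\operatorname{tr}Z^2)^2\big)+2xy\big(xa-\langle E,Z-Z^2\rangle\big)+\tfrac14x^2(1-y^2).$$
In terms of the eigenvalues of $Z$, the first bracket is $\sum_{i<j}z_iz_j(z_i-z_j)^2$. For small $x$ it is at least $z_1(1-z_1)(2z_1-1)^2\ge x/3$. The second bracket has absolute value at most $x$. Using $2|y|\le\frac18+8y^2$, we obtain for small $x$
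$$v\ge\tfrac18(xy^2+x^2)\ge\tfrac1{16}x^{3/2}(|y|+x).$$
Hence $g_D(Z)\ge x^{3/2}/32$.

Finally, if $y<0$ and $x\le1/4$, then $\lambda_{\max}(T)\ge y/2$ and $\langle T,Z\rangle\le3y/4+x$. Therefore $-y\le4(g_D(Z)+x)$. By (10), an error bound of order $2/3$ holds on $D$, and (9) transfers the example to $K$. □

In summary, for locally Lipschitz coercive mappings, an error bound of order above $1/2$ forces strict complementarity. An order above $2/3$ forces the relation (7), and that relation decides whether a solution satisfying (1) must exist. Theorem 1 applies in particular to affine mappings, but the mappings constructed for Theorem 2 are nonlinear. We have not determined whether affine counterexamples exist when $\nu=1$.

We close with a consequence for variational inequalities on density matrices.

**Corollary 2** *Let $n$ be a prime power, let $D$ be the set of complex positive semidefinite $n\times n$ matrices of trace one, and let $\Phi$ be Lipschitz on $D$. If $\operatorname{dist}(Z\mid\mathrm{SOL})\le\gamma g_D(Z)^\theta$ on $D$ for some $\theta\in(2/3,1]$, then the variational inequality has a positive definite solution.*

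**Proof** Apply Corollary 1 to the mapping (9). The resulting solution has rank $0$ or $n$, and its trace is one. □
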